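\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Automated Feature Selection for High-dimensional Data\\ with Many Clusters: A Sharp $\log\log p$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature weighted clustering methods try to find the few informative features of a dataset without being told the number of clusters. We determine when this is possible for data with many small clusters. In our model the cluster centres are random, $s$ of the $p$ features are informative, and all features have the same marginal law. For a fixed mean cluster size, and $p$ between the sample size $n$ and any quasi-polynomial of $n$, the threshold is $s=(\log\log p+\log\log\log p)/\log\chi+O(1)$. Here $\chi-1$ is the $\chi^2$-information between two members of a cluster in one informative feature. Above the threshold, all informative features can be recovered exactly. Below it, not one can be found, and the data are indistinguishable from noise. Our criterion leaves at most one value of $s$ undecided. Recovering the clusters themselves takes order $\log n$ informative features. We also give a kernel algorithm, whose feature scores come from a weighted mean shift step, that inspects $(1+\epsilon)\log\log p/\log\chi$ features at a time. A low-degree lower bound has the same constant and suggests that no polynomial time method exists, even when $s$ is a small power of $p$.
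\end{abstract}

\section{Introduction}
When few features carry the cluster structure of a dataset, Euclidean distances mostly measure noise. A standard remedy is to learn a weighted distance $\|x-y\|_w^2=\sum_l w_l(x_l-y_l)^2$ along with the clusters \citep{fm04,huang05,wt10}. \citet{cpd21} combined this remedy with blurring mean shift \citep{cheng95}, which does not take the number of clusters $k$ as an input. Their Weighted Blurring Mean Shift (WBMS) starts from $y_i=x_i$ and alternates the updates
\begin{equation}\label{wbms}
y_i\leftarrow\frac{\sum_jK(\|y_i-y_j\|_w/h)\,y_j}{\sum_jK(\|y_i-y_j\|_w/h)},\qquad
w_l\propto\exp\Big\{-\frac1{n\lambda}\sum_i(x_{il}-y_{il})^2\Big\}.
\end{equation}
They report that it is most useful when there are many clusters. In their first simulation the centres are random, the columns are standardized, and $k$ grows in proportion to $n$. Their theorems concern convergence of the iteration, and leave open the statistical question behind that experiment. \emph{If the clusters are numerous and small, how many informative features must there be before any method can find them?}

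The theory of sparse clustering mostly treats two clusters \citep{asw13,vac17,jkw17,lwb22}, where the evidence in an informative feature accumulates as $n$ grows. With clusters of bounded size it does not accumulate. \citet{egv25} allow general $k$, and find statistical and low-degree thresholds for recovering the partition, up to logarithmic factors. Their efficient procedure selects the columns of largest norm, a signal that standardization removes. In the study of small clusters, or microclustering \citep{miller15}, \citet{jld18} showed that the partition generally cannot be recovered in fixed dimension. Matching two correlated databases takes order $\log n$ features of constant strength \citep{dck19}.

The closest work to ours concerns the broken sample problem, in which one tests whether two shuffled samples are dependent. \citet{bh05} and \citet{jwx25} showed that $\chi^2$-information and maximal correlation govern this test. We borrow from \citet{jwx25} the use of eigenfunction sums, their Gaussian limit and the associated quadratic discriminant. That problem involves no search over features. For the search we need the size of the true log-likelihood ratio on every subset of the informative features, and error probabilities of order $p^{-s}$.

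Our contributions are as follows, with $m=n/k$ denoting the mean cluster size.
\begin{itemize}
\item In Section~\ref{sharp}, we find the exact threshold for feature selection whenever $1\le m=o(\log p)$ (Theorem~\ref{main}). For fixed $m$ it is
\[\log p=\frac{m^2\chi^s}{4s}.\]
The number of noise features that can be tolerated is thus doubly exponential in $s$. The transition is from exact recovery to no recovery at all.
\item In Section~\ref{guarantee}, we show that a kernel algorithm recovers the informative features whenever $s\ge(1+\epsilon)\log\log p/\log\chi$, in time $p^{(1+\epsilon)\log\log p/\log\chi}$ (Theorem~\ref{algthm} and Corollary~\ref{algcor}). It is given neither $s$ nor $k$. With a different constant, it also handles unknown feature distributions.
\item In Section~\ref{hard}, we show that sums of statistics of $(1-\epsilon)\log\log p/\log\chi$ features cannot separate the data from noise, even for $s$ as large as $p^c$. Neither can polynomials of degree $c\log p\log\log p$ (Theorem~\ref{lowdeg}).
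\end{itemize}

\subsubsection*{A Motivating Example}
Suppose each centre consists of $s$ fair bits, each point copies the bits of its centre with error rate $0.1$, and $m=2$. The other $p-s$ features are fair coin flips. The asymptotic boundary of Theorem~\ref{main} is
\[\log p=\frac1{2s}\sum_{j=1}^s\binom sj\Big\{2(0.64)^j-\log\big(1+2(0.64)^j\big)\Big\}.\]
The right side is about $13$, $42$ and $145$ for $s=16$, $20$ and $24$, and it does not involve $n$. When $n\gg2^s$, every bit pattern is shared by many unrelated points, so no cluster can be identified. The informative features are visible all the same, because they produce slightly too many close pairs.

\section{Feature Selection with Many Clusters}
Throughout, $n\to\infty$, $L=\log\log p$, and
\begin{equation}\label{regime}
n\le p,\qquad L^2=o(\log n).
\end{equation}
This covers $p=\exp\{(\log n)^a\}$ for any fixed $a\ge1$, and it gives $e^{CL^2}=n^{o(1)}$ for every constant $C$. Constants $c,C>0$ may depend on the fixed parameters of the model. ``With high probability'' means with probability $1-o(1)$.

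\subsection{Formulation}\label{model}
Fix a law $\pi$ for one coordinate of a centre, and laws $P_\theta$ on $\mathbb R$ for an observation given that coordinate. Let $\mu=\int P_\theta\,d\pi$ and $\ell(\theta,x)=(dP_\theta/d\mu)(x)$. Draw independently a uniform $s$-subset $S$ of $[p]$, uniform labels $c_1,\dots,c_n\in[k]$, and centre coordinates $\theta_{cl}\sim\pi$. Given these, the entries of the $n\times p$ matrix $X$ are independent, with
\[x_{il}\sim P_{\theta_{c_il}}\ \text{ if }l\in S,\qquad x_{il}\sim\mu\ \text{ if }l\notin S.\]
This is the design of the first simulation of \citet{cpd21}, except that the noise features have the same marginal law as the informative ones. Relevance therefore cannot be read off from the scale or shape of a marginal. We write $\PP$ for this model, $\PP_S$ for the model given $S$, and $\QQ=\mu^{\otimes np}$ for pure noise. We assume
\[1\le m=n/k=o(\log p).\]

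Let $x,x'$ be the values of one informative feature at two members of a cluster. The identity $\langle\phi,\cK\phi'\rangle=\E\,\phi(x)\phi'(x')$ defines a positive semidefinite operator $\cK$ on $L^2(\mu)$, with kernel $\int\ell(\theta,x)\ell(\theta,x')\,d\pi$. We assume that its trace $\tau=\iint\ell^2\,d\pi\,d\mu$ is finite and that its eigenvalues $1=\lambda_0\ge\lambda_1\ge\cdots$ satisfy $0<\lambda_1<1$. Put
\[\chi=\sum_{a\ge0}\lambda_a^2=1+\chi^2\big(\mathrm{Law}(x,x')\,\|\,\mu\otimes\mu\big).\]
We also assume that little is lost by binning.
\begin{itemize}
\item[(R)] There are $C,\gamma>0$ such that, for every integer $q\ge1$, some partition of $\mathbb R$ into cells of $\mu$-mass at least $1/q$ satisfies $\iint(\ell-\tilde\ell)^2\,d\pi\,d\mu\le Cq^{-\gamma}$. Here $\tilde\ell(\theta,\cdot)$ is the cell average of $\ell(\theta,\cdot)$.
\end{itemize}
Condition (R) holds for finite alphabets, and for Gaussian noise around bounded or Gaussian centres (Appendix~\ref{app}). In the last case $\chi=1/(1-\rho^2)$, where $\rho$ is the correlation of $x$ and $x'$.

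For such a partition, let $\varphi_0=1,\varphi_1,\dots$ be an orthonormal eigenbasis of the compression of $\cK$ to functions that are constant on cells. Let $\tilde\lambda_a$ be its decreasing eigenvalues, padded with zeros, and let $\tilde\tau=\sum_a\tilde\lambda_a=\iint\tilde\ell^2\,d\pi\,d\mu$. The min--max principle and (R) give
\begin{equation}\label{bin}
\tilde\lambda_a\le\lambda_a,\qquad\tau-\tilde\tau\le Cq^{-\gamma},\qquad\sum_a\varphi_a(x)^2=\frac1{\mu(\text{cell of }x)}\le q.
\end{equation}

\subsection{Selecting the Features and Detecting the Clusters}
Choose scores $\phi_1,\dots,\phi_b:\mathbb R\to\mathbb R$ and a matrix $W=\diag(\rho_1,\dots,\rho_b)$ with $0<\rho_a\le1$. Apply the scores to each column and standardize each of them to sample mean $0$ and sample variance $1$. Call the results $z_{il}\in\mathbb R^b$. For $A\subseteq[p]$, define
\[K_A(i,j)=\prod_{l\in A}\big(1+z_{il}^\top Wz_{jl}\big),\qquad F(A)=\frac1n\sum_{i\ne j}\big\{K_A(i,j)-1\big\}.\]
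Algorithm~\ref{alg} searches for a small seed and then extends it, a strategy familiar from the planted clique problem \citep{aks98}.

\begin{algorithm}[h]
\caption{Seeded kernel feature selection}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $X$, the scores, $W$ and $\epsilon>0$.
\State \textbf{Output}: features $\hat S$, a cluster count $\hat k$ and a partition.
\State Set $g=1+\tr W^2$ and $r=\lceil(1+\epsilon)L/\log g\rceil$.
\State \textbf{Step 1}: Let $\hat A$ maximize $F(A)$ over $|A|=r$.
\State \textbf{Step 2}: Set $\hat S=\hat A\cup\{l\notin\hat A:F(\hat A\cup\{l\})>\frac{1+g}2F(\hat A)\}$.
\State \textbf{Step 3}: Set $\hat m=F(\hat A)\prod_{l\in\hat A}\{F(\hat A\setminus\{l\})/F(\hat A)\}$ and $\hat k=n/\hat m$.
\State \textbf{Step 4}: Join $i$ and $j$ if $\sum_{l\in\hat S}z_{il}^\top Wz_{jl}>\frac{g-1}2|\hat S|$, and return the connected components.
\end{algorithmic}
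\end{algorithm}

\subsection{Implicit Mean Shift Step}
Take $b=1$ and $W=\rho<1$. If the $z_{il}$ are $\pm1$, then $K_A(i,j)$ is proportional to the weighted Gaussian kernel $\exp\{-\|z_i-z_j\|_w^2/h\}$, with $w$ uniform on $A$ and $h=4/(|A|\log\frac{1+\rho}{1-\rho})$. For any data and $l\notin A$,
\[F(A\cup\{l\})-F(A)=\frac\rho n\sum_iz_{il}\sum_{j\ne i}K_A(i,j)z_{jl}.\]
The inner sum is the numerator of the mean shift update in \eqref{wbms}, with the point itself left out. Step 2 thus keeps a feature if it agrees with its blurred version, which is also the principle behind the WBMS weights.

\section{Theoretical Properties and Recovery Guarantees}
We first reduce the statistics of interest to Gaussian ones. We then analyze Algorithm~\ref{alg}, prove the sharp threshold, and prove the computational lower bound.

\subsection{Gaussian Approximation}\label{gauss}
We use the following two published results.
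\begin{itemize}
\item[(Z)] \citep[Theorem 1.1, with Strassen's coupling theorem]{z87}. Consider a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $a$. For any $x>0$, it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Cd^{5/2}\exp\{-x/(Cd^{5/2}a)\}$, where $C$ is universal.
\item[(LM)] \citep[Lemma 1]{lm00}. For independent standard normal $\nu_i$ and $a_i\ge0$, with probability at least $1-2e^{-t}$,
$\big|\sum_ia_i(\nu_i^2-1)\big|\le2\|a\|_2\sqrt t+2\|a\|_\infty t$.
\end{itemize}
We always apply (Z) with $d=n^{o(1)}$, $a=n^{-1/2+o(1)}$ and $x=n^{-1/4}$. The failure probability is then at most $\exp(-n^{1/5})$. Even $\delta_n=\exp(-n^{1/20})$ is small enough for a union bound over $p^{O(L)}$ events.

Let $n_c$ be the size of cluster $c$, and let $\bar m=n^{-1}\sum_cn_c(n_c-1)$. Call the labels \emph{regular} if $\max_cn_c\le(\log p)^2$ and $|\bar m-m|\le n^{-1/3}$.

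\begin{lem}\label{labels}
For large $n$, the labels are regular with probability at least $1-n^{-1/4}$.
\end{lem}
\begin{proof}
The events $\{c_i=c_j\}$, $i<j$, are pairwise independent, so $\E\bar m=m-1/k$ and $\Var\bar m\le2m/n$. Apply Chebyshev's inequality. For the sizes, use $\PP(n_c\ge x)\le(em/x)^x$ and a union bound.
\end{proof}

For each column $l$, let $\zeta_{l,0}=1,\zeta_{l,1},\zeta_{l,2},\dots$ be finitely many functions that are orthonormal under the marginal law of that column. Let $\Sigma_l=(\E\,\zeta_{l,a}(x_{il})\zeta_{l,a'}(x_{jl}))_{a,a'\ge1}$, for distinct members $i,j$ of a cluster. This is the covariance of a conditional mean, so $0\preceq\Sigma_l\preceq I$. It vanishes for $l\notin S$. For a multi-index $\alpha=(\alpha_l)_{l\le p}$, put
\[Z_\alpha=n^{-1/2}\sum_{i=1}^n\prod_l\zeta_{l,\alpha_l}(x_{il}).\]
Given $S$ and the labels, $(Z_\alpha)_{\alpha\ne0}$ is a sum of independent centred vectors, one for each cluster. The columns are then also independent, so indices with different supports are uncorrelated. The indices with support $B$ have covariance
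\begin{equation}\label{cov}
I+\bar m\bigotimes_{l\in B}\Sigma_l.
\end{equation}
The first term comes from the pairs $i=j$, and the second from distinct members of a cluster.

\subsection{Recovery Guarantee}\label{guarantee}
Algorithm~\ref{alg} works in a larger model than that of Section~\ref{model}. Fix $S$ and any labels with $\max_cn_c\le(\log p)^2$ and $\bar m$ bounded away from zero. Let every column have its own laws $\pi$, $P_\theta$ and $\mu$. Keep $b$ and $W$ fixed, and let $\zeta_{l,a}$ be the score $\phi_a$ standardized under the marginal law of column $l$.

\begin{thm}\label{algthm}
Suppose that the $\zeta_{l,a}$ are uniformly bounded, that they are uncorrelated for each $l$, and that $\tr(W\Sigma_l)\ge\tr W^2$ for all $l\in S$. If $s\ge r$, then with high probability $\hat S=S$ and $\hat m=(1+o(1))\bar m$. If moreover $s\ge C\log n$ for a large enough $C$, then Step 4 returns the true partition with high probability.
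\end{thm}
\begin{proof}
Write $g_l=1+\tr(W\Sigma_l)$, $g_A=\prod_{l\in A}g_l$ and $\Gamma=g^r\ge(\log p)^{1+\epsilon}$. We first show that, with high probability,
\begin{equation}\label{unif}
|F(A)/\bar m-g_A|\le\beta\max(\Gamma,g_A)\quad\text{for all }|A|\le r+1,\qquad\beta=(\log p)^{-\epsilon/3}.
\end{equation}

Set $\rho_0=z_{il,0}=1$ and $\rho_\alpha=\prod_l\rho_{\alpha_l}$. Let $\hat Z_\alpha=n^{-1/2}\sum_i\prod_lz_{il,\alpha_l}$ and $\hat V_\alpha=n^{-1}\sum_i\prod_lz_{il,\alpha_l}^2$. Expanding $K_A$ gives
\[F(A)=\sum_{\alpha\ne0,\ \supp\alpha\subseteq A}\rho_\alpha(\hat Z_\alpha^2-\hat V_\alpha).\]
Apply Hoeffding's inequality over the clusters, with a union bound over the $p^{O(L)}$ nonzero indices whose support has size at most $r+1$. With high probability, all of them satisfy
\[|Z_\alpha|\le n^{o(1)},\qquad\Big|n^{-1}\sum_i\prod_l\zeta_{l,\alpha_l}(x_{il})^2-1\Big|\le n^{-1/2+o(1)}.\]
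In particular $z_{il,a}=(\zeta_{l,a}(x_{il})-e_{l,a})/\sigma_{l,a}$, where $|e_{l,a}|$ and $|\sigma_{l,a}-1|$ are at most $n^{-1/2+o(1)}$. Hence $|\hat V_\alpha-1|\le n^{-1/2+o(1)}$.

If $|\supp\alpha|=1$, then $\hat Z_\alpha=0$. If $|\supp\alpha|\ge2$, expand the product in $\hat Z_\alpha$. Apart from the factors $\sigma_{l,a}^{-1}$, every term other than $Z_\alpha$ is either some $Z_{\alpha'}$ with $\alpha'\neq0$ times at least one factor $e_{l,a}$, or $\sqrt n$ times at least two such factors. So $|\hat Z_\alpha-Z_\alpha|\le n^{-1/2+o(1)}$. Only $n^{o(1)}$ indices are supported in $A$, and therefore
\[F(A)=\sum_{\supp\alpha\subseteq A,\ |\supp\alpha|\ge2}\rho_\alpha(Z_\alpha^2-1)+O(r).\]

By (Z), replacing these $Z_\alpha$ by a Gaussian vector changes the sum by $o(1)$. By \eqref{cov}, the Gaussian sum has mean
\[\bar m\sum_{B\subseteq A,\,|B|\ge2}\ \prod_{l\in B}(g_l-1)=\bar m\,(g_A-O(r)).\]
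Its centred part has the form in (LM). The coefficients $a_i$ are the eigenvalues of the blocks $W^{\otimes B}+\bar m\bigotimes_{l\in B}W^{1/2}\Sigma_lW^{1/2}$. Since $0\preceq W^{1/2}\Sigma_lW^{1/2}\preceq I$, we have $\|a\|_\infty\le1+\bar m$ and $\|a\|_2\le g^{|A|/2}+\bar m\sqrt{g_A}$. Take $t=(r+3)\log p$ and a union bound over $A$. This gives
\[|F(A)/\bar m-g_A|\le C\big(\sqrt{t(\Gamma+g_A)}+t\big),\]
which proves \eqref{unif} because $t/\Gamma\le(r+3)(\log p)^{-\epsilon}$.

Now let $g^*=\max_{|A|=r}g_A$. As $s\ge r$, we have $g^*\ge\Gamma$, so $F(A)/\bar m$ is within $\beta g^*$ of $g_A$ for every $r$-set. If an $r$-set $A$ contains a noise feature, exchanging it for an unused informative feature shows that $g_A\le g^*/g$. Hence $\hat A\subseteq S$.

Each of the sets $\hat A$, $\hat A\cup\{l\}$ and $\hat A\setminus\{l\}$ has $g_A\ge\Gamma/g$, so $F(A)=\bar mg_A(1+O(\beta))$ for all of them. For $l\notin\hat A$ we get $F(\hat A\cup\{l\})/F(\hat A)=g_l(1+O(\beta))$. Since $g_l=1$ off $S$ and $g_l\ge g$ on $S$, Step 2 returns $S$. In the same way, $\hat m=\bar m(1+O(r\beta))$, and $r\beta\to0$.

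Finally, replacing $z$ by $\zeta$ changes the sum in Step 4 by $o(s)$. The new sum has $s$ independent bounded terms. Its mean is at least $(g-1)s$ within a cluster and is zero across clusters. Hoeffding's inequality bounds the probability of any wrong decision by $n^2e^{-cs}$.
\end{proof}

For bounded features with variances bounded below, one may take $b=1$ and $\phi_1(x)=x$. The algorithm then uses only the standardized data and a lower bound $\rho_1$ on the within-cluster correlation of the informative features. When the laws are known, the scores can be chosen to attain the constant $\chi$.

\begin{cor}\label{algcor}
In the model of Section~\ref{model}, for every $\epsilon>0$ there is an algorithm, given neither $s$ nor $k$, that runs in time $p^{(1+\epsilon)L/\log\chi}$ and has the following property. If $s\ge(1+\epsilon)L/\log\chi$, then with high probability $\hat S=S$ and $\hat k=(1+o(1))k$.
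\end{cor}
\begin{proof}
Fix a large $q$. Use as scores the $\varphi_a$ with $a\ge1$ and $\tilde\lambda_a>0$, and set $\rho_a=\tilde\lambda_a$. Then $\Sigma_l=W$ on $S$, and $g\ge\chi-2(\tau-\tilde\tau)$ is as close to $\chi$ as we wish. Apply Lemma~\ref{labels} and Theorem~\ref{algthm} with $\epsilon/2$. The algorithm uses $O(p^{r+3})$ operations.
\end{proof}

\subsection{Sharp Threshold}\label{sharp}
Let $\psi(x)=x-\log(1+x)$ and $\lambda_\alpha=\prod_l\lambda_{\alpha_l}$. From now on $r$ denotes an arbitrary number of features. Define $\Lambda_0=0$ and
\[\Lambda_r=\frac12\sum_{\alpha\in\{0,1,2,\dots\}^r\setminus\{0\}}\psi(m\lambda_\alpha).\]
The formula $\psi(x)=x^2\int_0^1y(1+xy)^{-1}dy$ shows that $\psi(\lambda x)\ge\lambda^2\psi(x)$ for $0\le\lambda\le1$, and that $\psi(x)\ge x^2/(2+2x)$. Also $\psi(x)\le x$. Consequently, for $r\ge1$,
\begin{equation}\label{growth}
\Lambda_r\ge\chi\Lambda_{r-1},\qquad cm\chi^r\le\Lambda_r\le m\tau^r,\qquad\sum_{\alpha\ne0}(m\lambda_\alpha)^2\le8m\Lambda_r.
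\end{equation}

We first compare the likelihood ratio of $r$ informative columns with $e^{\Lambda_r}$. For the next two lemmas, assume that $s\le C_0L$ for a constant $C_0$, and let $t$ be any sequence with $t\ge s$ and $t\to\infty$. By \eqref{bin}, we can take $q=\lceil(\log p)^{C_1}\rceil$ with $C_1$ so large that
\begin{equation}\label{eta}
m(\tau^r-\tilde\tau^r)\le\eta:=e^{-C_0L}\qquad\text{for all }r\le C_0L.
\end{equation}
Then $2^s\eta\to0$, and $q^s=n^{o(1)}$ by \eqref{regime}.

Define $Z_\alpha$ using $\zeta_{l,a}=\varphi_a$. Let $\cI(A)$ be the set of nonzero indices supported in $A$, and let $Z_A=(Z_\alpha)_{\alpha\in\cI(A)}$. For $m'>0$, put
\[R_{A,m'}(z)=\frac12\sum_{\alpha\in\cI(A)}\Big\{\frac{m'\tilde\lambda_\alpha}{1+m'\tilde\lambda_\alpha}z_\alpha^2-\log(1+m'\tilde\lambda_\alpha)\Big\}.\]
Thus $e^{R_{A,m'}}$ is the density of $\mathcal N(0,\diag(1+m'\tilde\lambda_\alpha))$ with respect to $\mathcal N(0,I)$.

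Fix $S$, regular labels, and any $A\subseteq[p]$ with $|A|\le s$. Let $Y_A$ have independent centred Gaussian coordinates with variances $1+m\tilde\lambda_\alpha\mathbf 1\{\alpha\in\cI(S)\}$. Apply (Z) to $Z_A$. By \eqref{cov}, rescaling the resulting Gaussian coordinates by factors $1+O(n^{-1/3})$ replaces $\bar m$ by $m$ and produces $Y_A$. A Gaussian tail bound controls its norm. So, outside an event of probability $\delta_n$,
\begin{equation}\label{couple}
\|Y_A\|\le n^{1/20},\qquad\|Z_A-Y_A\|\le2n^{-1/4},\qquad\sup_{B\subseteq A,\ m'>0}|R_{B,m'}(Z)-R_{B,m'}(Y)|\le1.
\end{equation}
The third inequality follows from the first two.

\begin{lem}\label{conc}
Fix $\delta>0$. With high probability under $\PP_S$, all $A\subseteq S$ satisfy
\[|R_{A,m}(Z)-\Lambda_{|A|}|\le\delta\Lambda_{|A|}+C_\delta mt.\]
\end{lem}
\begin{proof}
Let $r=|A|$. For independent standard normal $\nu_\alpha$,
\[R_{A,m}(Y)=\frac12\sum_{\alpha\in\cI(A)}\psi(m\tilde\lambda_\alpha)+\frac12\sum_{\alpha\in\cI(A)}m\tilde\lambda_\alpha(\nu_\alpha^2-1).\]
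Since $0\le\psi'\le1$, the first term is within $\eta$ of $\Lambda_r$, by \eqref{bin} and \eqref{eta}. By (LM) and \eqref{growth}, the second has absolute value at most $2\sqrt{2mt\Lambda_r}+mt\le\delta\Lambda_r+(1+2/\delta)mt$, except with probability $2e^{-t}$. Now use $2^se^{-t}\to0$, Lemma~\ref{labels} and \eqref{couple}.
\end{proof}

Let $X_A$ be the submatrix with columns $A$, and let $\cL_A$ be its density with respect to $\QQ$ when all these columns are informative. Given the centres $\theta$, the rows of $X_A$ are independent with density
\[f_{\theta,A}(x)=\frac1k\sum_{c=1}^k\prod_{l\in A}\ell(\theta_{cl},x_l),\qquad\text{so that}\qquad\cL_A=\E_\theta\prod_{i=1}^nf_{\theta,A}(x_i).\]
The next lemma shows that the data hold essentially no more evidence than the quadratic statistic $R_{A,m}$ does.

\begin{lem}\label{lik}
With high probability under $\PP_S$, all $A\subseteq S$ satisfy $\log\cL_A\le R_{A,m}(Z)+t+2$.
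\end{lem}
\begin{proof}
Fix $A$ with $|A|=r\ge1$, and write $f=f_{\theta,A}$. Its average over product cells is $\tilde f=1+v$, where
\[v=k^{-1/2}\sum_{\alpha\in\cI(A)}G_\alpha\varphi_\alpha,\qquad\varphi_\alpha(x)=\prod_{l\in A}\varphi_{\alpha_l}(x_l),\qquad G_\alpha=k^{-1/2}\sum_{c=1}^k\prod_{l\in A}\int\varphi_{\alpha_l}\,dP_{\theta_{cl}}.\]
The vector $G$ is a sum of $k$ independent centred vectors of norm at most $(q^r/k)^{1/2}$, and its covariance is $\diag(\tilde\lambda_\alpha)$. By (Z), couple it with $G'\sim\mathcal N(0,\diag(\tilde\lambda_\alpha))$, using only $\theta$ and fresh randomness. Given $(\theta,G')$, the rows are still independent with density $f$. Let $\cE$ be the event
\[\|G-G'\|\le n^{-1/4},\qquad\max(\|G\|,\|Z_A\|)\le2n^{1/20},\qquad\prod_if(x_i)/\tilde f(x_i)\le e^t.\]

We first bound the probability that $\cE$ fails. The first two conditions fail with probability at most $2n^{-1/4}$, by (Z), Lemma~\ref{labels} and \eqref{couple}. The bound on $\|G\|$ implies
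\[\|v\|_\infty\le(q^r/k)^{1/2}\|G\|\le n^{-2/5},\]
so $\tilde f\ge1/2$. For such $\theta$,
\[\E\Big[\prod_i\frac{f(x_i)}{\tilde f(x_i)}\,\Big|\,\theta\Big]=\Big(1+\int\frac{(f-\tilde f)^2}{\tilde f}\,d\mu^{\otimes r}\Big)^n\le\exp\{2n\|f-\tilde f\|_2^2\}.\]
The function $f-\tilde f$ is an average of $k$ independent centred terms. Hence $\E\,n\|f-\tilde f\|_2^2=m(\tau^r-\tilde\tau^r)\le\eta$. Two applications of Markov's inequality give
\[\PP_S(\cE^c)\le2n^{-1/4}+\eta+e^{2-t}.\]

We next bound the likelihood on $\cE$. We have $\sum_iv(x_i)=\sqrt m\langle G,Z_A\rangle$ and $\sum_i|v(x_i)|^3\le n^{-1/5}$. Expanding $v^2$ in the basis $\varphi_\alpha$ gives
\[\Big|\sum_iv(x_i)^2-m\|G\|^2\Big|\le\sqrt n\,\|v^2\|_2\,\|Z_A\|\le2n^{-1/4}.\]
Use Taylor's formula and replace $G$ by $G'$, at a cost $O(mn^{-1/5})$. On $\cE$, for large $n$,
\[\prod_if(x_i)\le\exp\Big\{t+1+\sqrt m\langle G',Z_A\rangle-\frac m2\|G'\|^2\Big\}.\]
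For fixed $z$, the Gaussian integral $\E\exp\{\sqrt m\langle G',z\rangle-m\|G'\|^2/2\}$ equals $e^{R_{A,m}(z)}$. Thus every event $\cH$ determined by $X_A$ satisfies
\[\PP_S(\cH\cap\cE)=\E_{\theta,G'}\int_{\cH}\mathbf 1_{\cE}\prod_if(x_i)\,d\QQ\le\int_{\cH}e^{t+1+R_{A,m}(Z)}\,d\QQ.\]
For $\cH=\{\log\cL_A>R_{A,m}(Z)+t+2\}$, the right side is at most $e^{-1}\PP_S(\cH)$. Hence $\PP_S(\cH)\le2\PP_S(\cE^c)$. A union bound over the $2^s$ subsets completes the proof.
\end{proof}

We can now prove the main result. It places no restriction on $s$.

\begin{thm}\label{main}
Consider the model of Section~\ref{model}, and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose $\Lambda_s\le(1-\epsilon)s\log p$. Then the total variation distance between the law of $X$ and $\QQ$ tends to zero. Moreover, every estimator $\hat S$ with $|\hat S|\le s$ satisfies $\PP(\hat S\cap S\ne\emptyset)\to0$, even if it is given $k$.
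\item[(b)] Suppose $\Lambda_s\ge(1+\epsilon)s\log p$. Then some estimator, given $s$ and the laws $\pi,P_\theta$ but not $k$, satisfies $\PP(\hat S=S)\to1$.
\end{itemize}
\end{thm}
\begin{proof}
(a) By \eqref{growth}, $s=O(L)$ and $ms\le Cs^2\chi^{-s}\log p$. Using this for large $s$, and $m=o(\log p)$ for bounded $s$, we get $ms=o(\log p)$. Take $t=\max\{s,\sqrt{(\log p)/m}\}$, so that $t\to\infty$ and $mt=o(\log p)$.

The function $\chi^r/r$ increases for $r\ge1/\log\chi$. For such $r\le s$, \eqref{growth} gives $\Lambda_r/r\le\chi^{r-s}\Lambda_s/r\le\Lambda_s/s$. For smaller $r$ it gives $\Lambda_r=O(m)$. Hence $\Lambda_r\le(1-\epsilon)r\log p$ for all $r\le s$. By Lemmas~\ref{conc} and~\ref{lik}, with $\delta=\epsilon/4$, the event
\[\cE_S=\big\{\cL_A\le p^{(1-\epsilon/2)|A|}\text{ for all }A\subseteq S\big\}\]
has $\PP_S$-probability $1-o(1)$.

We now use a truncated second moment, as in \citet{bi13} and \citet{acv14}. The density of $X$ is $\cL=\E_S\cL_S$. Put $\cL^\circ=\E_S[\cL_S\mathbf 1_{\cE_S}]\le\cL$, so that $\E_\QQ\cL^\circ\to1$. Let $S'$ be an independent copy of $S$, and let $A=S\cap S'$. Under $\QQ$, the variables $\cL_S$ and $\cL_{S'}$ are independent given $X_A$, and both have conditional mean $\cL_A$. Therefore
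\[\E_\QQ[\cL_S\mathbf 1_{\cE_S}\cL_{S'}\mathbf 1_{\cE_{S'}}]\le\E_\QQ\big[\cL_A^2\,\mathbf 1\{\cL_A\le p^{(1-\epsilon/2)|A|}\}\big]\le p^{(1-\epsilon/2)|A|}.\]
The overlap satisfies
\begin{equation}\label{overlap}
\Pr(|S\cap S'|=r)\le\binom sr(s/p)^r\le(s^2/p)^r.
\end{equation}
It follows that $\E_\QQ(\cL^\circ)^2\le1+\sum_{r\ge1}(s^2p^{-\epsilon/2})^r=1+o(1)$. So $\cL^\circ\to1$ in $L^2(\QQ)$, and $\cL\to1$ in $L^1(\QQ)$. This is the first claim.

For the second, put $U_l=\E_S[\mathbf 1\{l\in S\}\cL_S\mathbf 1_{\cE_S}]$. The same bounds give $\sum_l\E_\QQ U_l^2\le\sum_{r\ge1}r(s^2p^{-\epsilon/2})^r$. By the Cauchy--Schwarz inequality,
\[\PP(\hat S\cap S\ne\emptyset)\le o(1)+\E_\QQ\sum_{l\in\hat S}U_l\le o(1)+\Big(s\sum_l\E_\QQ U_l^2\Big)^{1/2}\to0.\]

(b) Corollary~\ref{algcor} covers $s\ge2L/\log\chi$. For smaller $s$, take $C_0=2/\log\chi$ and define
\[\hat S\in\operatorname*{arg\,max}_{|A|=s}\ \max_{k'\in[n]}R_{A,n/k'}(Z).\]
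Since $m\tau^s\ge\Lambda_s\ge\log p$ and $m=o(\log p)$, we have $s\to\infty$. By \eqref{growth}, $ms=o(\Lambda_s)$. Choose $\delta>0$ with $5\delta<1-1/\chi$ and $(1-5\delta)(1+\epsilon)\ge1+\epsilon/2$. By Lemma~\ref{conc} with $t=s$, the event
\[\cH=\big\{|R_{B,m}(Z)-\Lambda_{|B|}|\le2\delta\Lambda_s\text{ for all }B\subseteq S\big\}\]
has high probability.

Condition on $S$ and on regular labels. Fix $m'=n/k'$ and an $s$-set $A$ with $|A\setminus S|=j\ge1$, and put $B=A\cap S$. Suppose that $\cH$ and \eqref{couple} hold and that $R_{A,m'}(Z)\ge R_{S,m}(Z)$. Since $\Lambda_{|B|}\le\chi^{-j}\Lambda_s$, we obtain
\[R_{A,m'}(Y)-R_{B,m}(Y)\ge(1-\chi^{-j}-4\delta)\Lambda_s-2.\]
The vector $Y_A$ has density $e^{R_{B,m}}$ with respect to $\mathcal N(0,I)$. So the exponential of the left side has mean one, and Markov's inequality bounds the probability of the last display by
\[\exp\{2-(1-\chi^{-j}-4\delta)\Lambda_s\}.\]

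For a given $j$, there are at most $n(sp)^j\le p^{1+(1+o(1))j}$ pairs $(A,k')$. If $\chi^{-j}\le\delta$, each has probability at most $e^2p^{-(1+\epsilon/2)s}$. For the boundedly many other values of $j$, each has probability at most $e^2p^{-\delta s}$. As $j\le s$ and $s\to\infty$, the sum over all pairs tends to zero. Failures of \eqref{couple} add at most $np^s\delta_n=o(1)$. Hence $\hat S=S$ with high probability.
\end{proof}

\begin{cor}
For small $\epsilon$ and large $n$, at most one integer $s$ satisfies neither condition of Theorem~\ref{main}. If $m$ is fixed, then $\Lambda_s=(1+o(1))m^2\chi^s/4$ as $s\to\infty$, and the threshold is
\[s=\frac{\log\log p+\log\log\log p}{\log\chi}+O(1).\]
\end{cor}
\begin{proof}
Bounded values of $s$ satisfy (a). For large $s$, increasing $s$ by one multiplies $\Lambda_s/s$ by at least $\chi s/(s+1)\ge\sqrt\chi$. For fixed $m$, use $x^2/2-x^3/3\le\psi(x)\le x^2/2$ and $\sum_a\lambda_a^3<\chi$.
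\end{proof}

Near this threshold, the data say almost nothing about the partition. Even given $S$ and the centres, the mutual information between the labels and $X$ is at most $ns\,\E\,\mathrm{KL}(P_\theta\|\mu)\le ns\log\tau$. A partition with $j$ blocks has at most $k^j$ labellings, and the expected number of blocks is at most $0.7n$ for large $n$. So the partition has entropy at least $0.3\,n\log k$. The data reveal a vanishing fraction of this entropy whenever $s=o(\log n)$.

\subsection{Computational Lower Bound}\label{hard}
One might hope that the seed search becomes unnecessary when $s$ is far above the threshold. We give evidence against this in the low-degree framework \citep{h18,kwb19}. We use coordinate degree \citep{k24}, and we condition on a likely event as in \citet{fp22}.

\begin{thm}\label{lowdeg}
In the model of Section~\ref{model}, let $m$ be fixed and suppose that $\tau^*=\sup_\theta\int\ell(\theta,x)^2\,d\mu<\infty$. For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for $s\le p^c$. Let $T$ be any finite sum of functions in $L^2(\QQ)$, each depending either on at most $r_0=(1-\epsilon)L/\log\chi$ columns of $X$, or on at most $D=cL\log p$ entries of $X$. Then, uniformly in $T$,
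\[|\E_\PP T-\E_\QQ T|\le o(1)\Big(\sqrt{\Var_\PP T}+\sqrt{\Var_\QQ T}\Big).\]
\end{thm}
\begin{proof}
For $A\subseteq S$, write $G_A=\sqrt k(f_{\theta,A}-1)=k^{-1/2}\sum_{j=1}^k\xi_j$, where $\xi_j=\bigotimes_{l\in A}\ell(\theta_{jl},\cdot)-1$. The $\xi_j$ are independent centred elements of $L^2(\mu^{\otimes A})$. Their covariance operator $\cK_A\preceq I$ is the restriction of $\cK^{\otimes A}$ to functions of mean zero.

Let $N_u$ be the Markov operator that keeps each coordinate with probability $u$ and otherwise resamples it from $\mu$. It multiplies each Efron--Stein component on $j$ coordinates by $u^j$, and it commutes with $\cK_A$. Put $\kappa=\log\chi/(\chi-1)\le1$. For $|A|=r$, choose $u=1$ if $r\le r_0$, and $u=\kappa r_0/r$ otherwise. In both cases,
\begin{align}
\|N_{\sqrt u}\,\xi_j\|^2&\le(1+u\tau^*)^r\le e^{\tau^*r_0}\le(\log p)^C,\label{sup}\\
\E\|\cK_A^{1/2}N_u\xi_j\|^2&\le(1+u^2(\chi-1))^r\le\chi^{r_0}=(\log p)^{1-\epsilon}.\label{mean}
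\end{align}

\emph{A likely event.} Call the centres good if every $A\subseteq S$ with $1\le|A|=r\le8D$ satisfies
\[\|\cK_A^{1/2}N_uG_A\|^2\le\frac{r\log p}{8m^2},\qquad\|N_{\sqrt u}\,G_A\|\le n^{1/4}.\]
We use the following consequence of \citet[Theorem 2.3]{b02}. If $V_1,\dots,V_k$ are i.i.d.\ centred vectors in a separable Hilbert space, with $\|V_j\|\le H$ and covariance at most $I$, then with probability at least $1-e^{-t}$,
\[\Big\|k^{-1/2}\sum_jV_j\Big\|\le2\sqrt{\E\|V_1\|^2}+\sqrt{2t}+2Ht/\sqrt k.\]
Apply it to $V_j=\cK_A^{1/2}N_u\xi_j$ and to $V_j=N_{\sqrt u}\,\xi_j$, with $t=2cr\log p$. By \eqref{sup}, $Ht/\sqrt k\to0$ in both cases. By \eqref{mean}, the first squared norm is then at most $5cr\log p$. The second norm is $n^{o(1)}$. So for $c\le1/(40m^2)$, the centres fail to be good with probability at most $2\sum_{r\ge1}s^rp^{-2cr}=o(1)$.

Let $\PP'$ be $\PP$ conditioned on good centres. The set $S$ remains uniform. By the Cauchy--Schwarz inequality,
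\[|\E_{\PP'}T-\E_\PP T|\le\frac{\sqrt{\PP(\text{not good})\Var_\PP T}}{\PP(\text{good})}\le o(1)\sqrt{\Var_\PP T}.\]
Let $\cL'$ be the density of $X$ under $\PP'$. Let $\cL'_{S,A}$ be the density of $X_A$ under $\PP'$ given $S$, for $A\subseteq S$.

\emph{A second moment bound.} Let $1\le|A|=r\le8D$. Fix good centres $\theta$, and draw $\theta'$ independently without conditioning. The quantity $\langle f_{\theta,A},N_uf_{\theta',A}\rangle=1+\langle N_uG_A,G'_A\rangle/k$ is nonnegative. Hence
\[\E_{\theta'}\langle f_{\theta,A},N_uf_{\theta',A}\rangle^n\le\E_{\theta'}\exp\Big\{\sum_j\frac m{\sqrt k}\langle N_uG_A,\xi_j'\rangle\Big\}\le\exp\big\{m^2\|\cK_A^{1/2}N_uG_A\|^2\big\}\le p^{r/8}.\]
The middle step uses $e^x\le1+x+x^2$ for $|x|\le1$. This applies because each summand has absolute value at most $mk^{-1/2}n^{1/4}(\log p)^C$, by goodness and \eqref{sup}. Conditioning $\theta'$ to be good costs at most a factor $2$. Averaging over good $\theta$ gives
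\begin{equation}\label{noise}
\langle\cL'_{S,A},N_u^{\otimes n}\cL'_{S,A}\rangle\le2p^{r/8}.
\end{equation}

\emph{Projections.} Use the Efron--Stein decomposition of $L^2(\QQ)$ by sets of entries. Let $\Pi_1$ project onto the nonconstant components with at most $D$ entries, and let $\Pi_2$ project onto those that occupy at most $r_0$ columns. For any $h$ and $0<u\le1$, we have $\|\Pi_1h\|^2\le u^{-D}\langle h,N_u^{\otimes n}h\rangle$.

If $r\le8D$, our choice of $u$ gives $u^{-D}\le\exp\{Dr/(\kappa r_0)\}\le p^{r/8}$ for small $c$. With \eqref{noise}, this yields $\|\Pi_1\cL'_{S,A}\|^2\le2p^{r/4}$.

If $r>8D$, take $u=1/(nr)$ instead. For all centres, $\langle f_{\theta,A},N_uf_{\theta',A}\rangle\le(1+u\tau^*)^r\le e^{\tau^*/n}$. Since $nr\le p^2$, we get $\|\Pi_1\cL'_{S,A}\|^2\le e^{\tau^*}p^{2D}\le e^{\tau^*}p^{r/4}$.

For every $r$, applying \eqref{noise} with $u=1$ to the small subsets of $A$ gives
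\[\|\Pi_2\cL'_{S,A}\|^2\le\sum_{B\subseteq A,\ 1\le|B|\le r_0}\|\cL'_{S,B}\|^2\le2^{r+1}p^{r/8}\le2p^{r/4}.\]

The densities $\cL'_{S,S}$ and $\cL'_{S',S'}$ share only components supported in the columns $A=S\cap S'$. By \eqref{overlap}, for $i=1,2$ and $c\le1/4$,
\[\|\Pi_i\cL'\|^2=\E_{S,S'}\langle\Pi_i\cL'_{S,A},\Pi_i\cL'_{S',A}\rangle\le C\sum_{r\ge1}(s^2p^{-3/4})^r\to0.\]
Every nonconstant component of $T$ lies in the range of $\Pi_1$ or of $\Pi_2$. Hence
\[|\E_{\PP'}T-\E_\QQ T|^2\le\big(\|\Pi_1\cL'\|^2+\|\Pi_2\cL'\|^2\big)\Var_\QQ T,\]
which completes the proof.
\end{proof}

The class in Theorem~\ref{lowdeg} contains sums of marginal scores, sums of pairwise dependence measures, and all square-integrable polynomials of degree at most $D$. The condition $\tau^*<\infty$ holds for finite alphabets and for bounded centres with Gaussian noise.

\section{Discussions}
Feature weighting is usually motivated by estimating a partition and then scoring each feature against it. With many small clusters, the informative features can be identified long before the partition can. For $p$ polynomial in $n$, the first task takes order $\log\log n$ informative features and the second takes order $\log n$. The evidence lies in a small excess of close pairs, which a product kernel amplifies by a factor $\chi$ for each informative feature that it includes. The number $\log\log p/\log\chi$ is, to first order, the statistical threshold, the seed size of our algorithm, and the number of columns in the lower bound.

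The results have limits. Theorem~\ref{main} holds for all estimators, whereas Theorem~\ref{lowdeg} concerns a restricted class of statistics. It is evidence against polynomial time algorithms and does not prove that none exists. We have not analyzed the WBMS iteration itself. Our proofs also use the independence of the centre coordinates and the regime \eqref{regime}. When $\log p$ is a power of $n$, the Gaussian approximation used here no longer applies, and the threshold in that regime remains open.

\appendix
\section{Verification of Condition (R)}\label{app}
For a finite alphabet, use one cell per symbol when $q$ is large and a single cell otherwise.

Now let $P_\theta=\mathcal N(\theta,\sigma^2)$, with $\pi$ compactly supported or Gaussian. In both cases $\mu$ has sub-Gaussian tails and a density at least $e^{-C(1+x^2)}$, and $\|\partial_x\ell(\cdot,x)\|_{L^2(\pi)}\le e^{C(1+x^2)}$. Moreover, $J(x)=\|\ell(\cdot,x)\|_{L^2(\pi)}^2$ belongs to $L^{1+\delta}(\mu)$ for some $\delta>0$. For compact support, this follows from $\ell(\theta,x)\le e^{C(1+|x|)}$, which also gives $\tau^*<\infty$. For Gaussian $\pi$, after standardizing $x$, Mehler's formula gives $\lambda_a=\rho^a$ and $J(x)=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$, where $\rho/(1+\rho)<1/2$.

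Partition the line into $q$ intervals of equal $\mu$-mass, and put $x_0=a\sqrt{\log q}$ for a small constant $a>0$. For large $q$, each cell that meets $[-x_0,x_0]$ has length at most $q^{-1/2}$. On such a cell, $x\mapsto\ell(\cdot,x)$ varies by at most $q^{-1/4}$ in $L^2(\pi)$. These cells contribute at most $q^{-1/2}$ to the error in (R). The other cells contribute at most $\int_{|x|>x_0}J\,d\mu\le Cq^{-c}$, by H\"older's inequality.

\end{document}
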